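# The Cavity Master Equation: equilibrium and spurious fixed points of Ising models with unequal couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cavity Master Equation (CME) is a closed approximation to the continuous-time dynamics of Ising spins on a graph. Every fixed point of Belief Propagation (BP) is a stationary state of the CME, and the converse has been derived under an additional assumption of detailed balance. We determine, for Glauber and Metropolis rates, which sets of couplings allow this assumption to be dropped. If all couplings have the same absolute value, every stationary state on every finite graph is a BP fixed point. For any two different coupling strengths, however close, we construct graphs of bounded degree and arbitrarily large girth on which the zero-field CME has, at low temperature, a stable stationary state that is not a BP fixed point. This state has zero magnetization even in a ferromagnet. It attracts every initial condition with probabilities in $[\eta,1-\eta]$, below a temperature that depends on $\eta>0$ and on the couplings but not on the size of the graph. On cubic graphs with pendant leaves we also obtain such states, and their stability threshold, in closed form.

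## I. INTRODUCTION

A closure of the master equation replaces a Markov process on $2^N$ configurations by a small nonlinear system of differential equations. When the process is reversible, it is natural to require that the closure come to rest only at equilibrium. For a closure built on the cavity method, equilibrium means a fixed point of Belief Propagation.

This requirement has two halves. The first is that BP fixed points be stationary, which can usually be checked by substitution. For the time-factorized dynamic cavity equations this was done in [1]. The second is that there be no other stationary states. It is harder, because the closed equations need not inherit a Lyapunov function from the process they approximate.

The Cavity Master Equation was introduced in [2] and has been applied to ferromagnets, spin glasses, $p$-spin models and local search [2–4]. Its stationary states were studied by Domínguez, Machado and Mulet [5]. They wrote each conditional probability in terms of an effective coupling $U$, and showed that a stationary state *which also obeys a detailed balance relation* has $U=J$ and solves the cavity equations, whichever reversible rates are used. Their simulations, for a uniform ferromagnet started fully magnetized, agree with BP to high precision. Later work has refined the closure [6, 7]. To our knowledge it has not been asked for which couplings stationarity alone forces detailed balance.

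In this work we answer that question for Glauber and Metropolis rates. A set of allowed couplings guarantees the equivalence, on all finite graphs and for all fields and temperatures, if and only if its elements have the same absolute value. With two different strengths there are ferromagnets, on specially constructed graphs, for which the CME at low enough temperature starts from a magnetization of $0.99$ and converges to a stable state of magnetization zero. In that state the two ends of a bond disagree about its effective coupling.

Section II recalls the model. Section III proves the two positive results, one for equal strengths and one for ferromagnets started fully magnetized. Section IV solves a family of counterexamples exactly and then proves the main result, Theorem 4. One exceptional ratio of couplings is treated in Appendix A.

## II. THE MODEL DYNAMICS

Spins $\sigma_i=\pm1$ occupy the sites of a finite simple graph, with couplings $J_{ij}=J_{ji}\neq0$, fields $h_i$ and inverse temperature $0<\beta<\infty$. Spin $i$ flips at rate

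$$r_i(\sigma_i,\sigma_{\partial i})=e^{-\sigma_iH_i}\,w(H_i),\qquad H_i=\beta\Big(h_i+\sum_{k\in\partial i}J_{ik}\sigma_k\Big),\tag{1}$$

where $w$ is positive and even. All these rules are reversible for the Boltzmann distribution. We call a rule *attractive* if $e^Hw(H)$ is nondecreasing.

The Glauber rule has $w=1/(2\cosh H)$ and the Metropolis rule has $w=e^{-|H|}$. Both are attractive, both have log-concave $w$, and both satisfy

$$\tfrac12e^{-|H|}\le w(H)\le e^{-|H|},\qquad 2w(H)\cosh H\ge1.\tag{2}$$

The CME assigns to each directed edge $i\to j$ a *message*, consisting of the two numbers $p^s_{i\to j}=p(\sigma_i=+1\mid\sigma_j=s)$, $s=\pm1$. They evolve by

$$\frac{dp^s_{i\to j}}{dt}=A^s_{i\to j}\,(1-p^s_{i\to j})-B^s_{i\to j}\,p^s_{i\to j},\tag{3}$$

where, with $\sigma_j=s$ held fixed,

$$A^s_{i\to j}=\sum_{\sigma_{\partial i\setminus j}}r_i(-1,\sigma_{\partial i})\prod_{k\in\partial i\setminus j}p(\sigma_k\mid\sigma_i=-1),\qquad B^s_{i\to j}=\sum_{\sigma_{\partial i\setminus j}}r_i(+1,\sigma_{\partial i})\prod_{k\in\partial i\setminus j}p(\sigma_k\mid\sigma_i=+1).\tag{4}$$

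The marginal $P(\sigma_i=+1)$, which gives the magnetization of site $i$, obeys the same equation with $\partial i$ in place of $\partial i\setminus j$.

The rates $A$ and $B$ are bounded below by a positive constant, so stationary states have $0<p<1$. Integrating (3) gives, for $t'<t$,

$$p(t)=\theta\,p(t')+(1-\theta)\,\bar p,\qquad\theta=\exp\Big(-\int_{t'}^t(A+B)\Big),\tag{5}$$

where $\bar p$ is a weighted time average of $A/(A+B)$ over $[t',t]$.

## III. STATIONARY STATES AND BELIEF PROPAGATION

In this section we isolate the part of a message that measures its distance from equilibrium. We then give two situations in which it must vanish.

### A. Formalism

We use the parametrization of [5] in the form

$$p(\sigma_i\mid\sigma_j=s)\propto e^{\sigma_i(\beta J_{ij}s+a^s_{i\to j})},\qquad\delta_{i\to j}=\frac{a^+_{i\to j}-a^-_{i\to j}}2=\beta\,(U_{i\to j}-J_{ij}).$$

We call $\delta$ the *defect*. If the two messages on a bond are the conditionals of one joint distribution, then $U_{i\to j}=U_{j\to i}$, because $4\beta U$ is the logarithm of its odds ratio.

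Fix $i\to j$. Write $K_k=\beta J_{ik}$ and $a^\pm_k=a^\pm_{k\to i}$, with sums and products running over $k\in\partial i\setminus j$. Define

$$Z_s(x)=\sum_{\sigma_{\partial i\setminus j}}e^{\sum_kx_k\sigma_k}\;w\Big(\beta h_i+K_js+\sum_kK_k\sigma_k\Big),\tag{6}$$

and let $\langle\cdot\rangle_{s,x}$ denote the average with these weights. Equation (4) becomes

$$A^s=\frac{e^{\beta h_i+K_js}\,Z_s(a^-)}{\prod_k2\cosh(a_k^--K_k)},\qquad B^s=\frac{e^{-\beta h_i-K_js}\,Z_s(a^+)}{\prod_k2\cosh(a_k^++K_k)}.$$

By (3), each $a^s_{i\to j}$ moves towards its *target* $F^s=\frac12\ln(A^s/B^s)-K_js$, which equals

$$F^s_{i\to j}(a)=\beta h_i+\frac12\sum_k\ln\frac{\cosh(a_k^++K_k)}{\cosh(a_k^--K_k)}+\frac12\ln\frac{Z_s(a^-)}{Z_s(a^+)}.\tag{7}$$

The stationary states are the fixed points of $F$.

If $a^+=a^-=u$, the last term of (7) vanishes and $F$ reduces to the BP map

$$u_{i\to j}\mapsto\beta h_i+\sum_kf_{K_k}(u_{k\to i}),\qquad f_K(u)=\frac12\ln\frac{\cosh(u+K)}{\cosh(u-K)}=\operatorname{artanh}(\tanh K\tanh u).$$

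The BP fixed points are therefore exactly the stationary states with $\delta\equiv0$. We call any other stationary state *spurious*.

Subtracting the two equations (7) shows that in a stationary state

$$\delta_{i\to j}=\tfrac14\big[G(a^+)-G(a^-)\big],\qquad G=\ln(Z_-/Z_+).\tag{8}$$

On a finite tree, induction from the leaves gives $\delta\equiv0$. Spurious states thus require loops.

In zero field we have $Z_s(-x)=Z_{-s}(x)$, and $F$ commutes with the spin flip $a^s\mapsto-a^{-s}$. We call a message *symmetric* if $a^\pm=\pm\delta$. If all incoming messages are symmetric, then

$$A^s=B^{-s},\qquad F^\pm=\pm\tfrac12G(\delta).\tag{9}$$

The same symmetry makes all magnetizations vanish in a symmetric stationary state.

We will also need the derivatives

$$\frac{\partial\ln A^s}{\partial a_k^-}=\langle\sigma_k\rangle_{s,a^-}-\tanh(a_k^--K_k),\qquad\frac{\partial\ln B^s}{\partial a_k^+}=\langle\sigma_k\rangle_{s,a^+}-\tanh(a_k^++K_k).\tag{10}$$

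They show that each entry of the Jacobian $DF$ has modulus at most $1$, whatever $\beta$ is.

At a stationary state, the linearization of (3) in the variables $a$ is $\Lambda(DF-I)$, where $\Lambda=\operatorname{diag}(A+B)$. With $\rho$ denoting the spectral radius, this gives two standard criteria.

- If $\rho(|DF|)<1$, the state is exponentially stable. Indeed, there is a positive vector $v$ with $|DF|v<v$, and Gershgorin's theorem applies after conjugation by $\operatorname{diag}(v)$.
- If $DF\ge0$ entrywise and $\rho(DF)>1$, the state is unstable. Indeed, a Perron vector satisfies $\Lambda(DF-I)v\ge cv$ for some $c>0$, and the linearized flow preserves order.

### B. Couplings of equal strength

**Theorem 1.** *Suppose that $|J_{ij}|=J$ on all bonds and that $w$ is log-concave. Then, on any finite graph, for any fields and any $\beta$, every stationary state of the CME is a BP fixed point.*

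*Proof.* By (8) and the mean value theorem, $\delta_{i\to j}=\frac12\sum_k\partial_kG(x)\,\delta_{k\to i}$ for some $x$. It is therefore enough to prove that, for every $x$,

$$\sum_k|\partial_kG(x)|<2.\tag{11}$$

Applying this at an edge where $|\delta|$ is largest then gives $\delta\equiv0$.

Changing the sign of $J_{ik}$ amounts to changing the sign of $x_k$, and changing the sign of $J_{ij}$ changes the sign of $G$. So in (11) we may take all couplings equal to $J$.

Let $n=|\partial i\setminus j|\ge1$, the case $n=0$ being trivial. Let $N$ count the $k$ with $\sigma_k=+1$. Put $y_k=e^{2x_k}$ and $w_N=w(\beta h_i+\beta J(2N-n-1))$, and let $e_N(y)$ be the elementary symmetric polynomials. Under $\langle\cdot\rangle_{\mp,x}$ the laws of $N$ are

$$\nu_-(N)\propto e_N(y)\,w_N,\qquad\nu_+(N)\propto e_N(y)\,w_{N+1}.$$

We use two classical facts. The ratio $e_{N-1}/e_N$ is nondecreasing in $N$, by Newton's inequalities [8]. A nondecreasing likelihood ratio implies stochastic domination.

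First, $\nu_-/\nu_+\propto w_N/w_{N+1}$ is nondecreasing by log-concavity, so $\nu_-$ dominates $\nu_+$. Given $N$, the odds that $\sigma_k=+1$ do not depend on $s$ and equal $y_k\,e_{N-1}(y_{\setminus k})/e_N(y_{\setminus k})$. They are nondecreasing in $N$, which is an instance of Efron's monotonicity theorem [9]. Hence

$$\partial_kG=\langle\sigma_k\rangle_{-,x}-\langle\sigma_k\rangle_{+,x}\ge0.$$

Second, the law of $N+1$ under $\nu_+$ has likelihood ratio proportional to $e_{N-1}/e_N$ with respect to $\nu_-$. It therefore dominates $\nu_-$. The two laws have different supports, so $\langle N\rangle_{+,x}+1>\langle N\rangle_{-,x}$. Consequently

$$\sum_k|\partial_kG|=2\big(\langle N\rangle_{-,x}-\langle N\rangle_{+,x}\big)<2.\qquad\blacksquare$$

The second step uses the fact that a flip of $\sigma_j$ is compensated exactly by a flip of any other neighbor. This is what is lost when the strengths differ.

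### C. The fully magnetized initial condition

For ferromagnets, the initial condition used in [5] selects equilibrium even when the strengths differ. The argument adapts the monotone iteration used for BP in [10, 11].

**Theorem 2.** *Suppose that all $J_{ij}>0$ and that the rule is attractive. For any fields, the solution of the CME with $p(0)\equiv1$ converges to the largest BP fixed point.*

*Proof.* By (4), $A$ is nondecreasing and $B$ is nonincreasing in the incoming probabilities. Thus $F$ is monotone, and the flow of (3) preserves the coordinatewise order by Kamke's theorem [12]. The solution started at the largest point decreases to a stationary state $a_*$ that dominates every other stationary state.

Let $v=\max(a_*^+,a_*^-)$, edge by edge. Monotonicity gives $F^s(v,v)\ge F^s(a_*)=a_*^s$ for both $s$. So the BP map sends $v$ to a vector at least as large as $v$.

The BP map is monotone and bounded, so its iterates increase from $v$ to a fixed point $u\ge v$. Since $(u,u)$ is stationary, we also have $u\le a_*^\pm$. Therefore $a_*^+=a_*^-=u$. $\blacksquare$

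## IV. SPURIOUS STATES AND LONG TIME DYNAMICS

From now on the fields are zero. Attaching a leaf to a site then changes neither the Boltzmann distribution of the other spins nor their BP equations. It does change the CME, because summing over the leaf replaces $w$ by a function that need not be log-concave.

### A. An exactly solvable case

Take a cubic graph with coupling $J>0$, and attach to each of its sites $\ell\ge0$ leaves with coupling $L>0$. Put $K=\beta J$ and

$$W(S)=\sum_{\tau\in\{\pm1\}^\ell}w\Big(KS+\beta L\sum_n\tau_n\Big),\qquad R=\frac{W(3)}{W(1)}.\tag{12}$$

In a stationary state the messages sent by leaves have $a^\pm=0$. The messages sent to leaves are determined by the others and influence no other message. On the bonds of the cubic graph we may therefore use

$$Z_s(x)=\sum_{\sigma_1,\sigma_2}e^{x_1\sigma_1+x_2\sigma_2}\,W(s+\sigma_1+\sigma_2).$$

Suppose that $R>1$, and define $\kappa>0$ by $2\cosh2\kappa-1=R$. Then $W(S)\propto\cosh\kappa S$ for $S=\pm1,\pm3$. Up to a factor independent of $s$, this gives $Z_s(x)\propto\cosh\big(\kappa s+f_\kappa(x_1)+f_\kappa(x_2)\big)$. By (9), symmetric incoming messages with defects $\delta_1,\delta_2$ produce the target defect

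$$\delta'=-f_\kappa\big(f_\kappa(\delta_1)+f_\kappa(\delta_2)\big).\tag{13}$$

Because of the minus sign, the defects of this ferromagnet obey the cavity equations of an antiferromagnet.

**Theorem 3.** *Consider this model with $R>1$.*

*(a) The symmetric stationary states are in bijection with the zero-field BP fixed points of the cubic graph with dimensionless coupling $-K'$, where $\tanh K'=(R-1)/(R+3)$. The nonzero fixed points correspond to spurious states. There are none if $R\le5$.*

*(b) If the cubic graph is bipartite and $R>5$, there is a symmetric spurious state in which one class of sites receives the defect $\Delta$ on every bond of the cubic graph and the other receives $-\Delta$. Here $\cosh2\Delta=(R-3)/2$.*

*(c) Suppose also that the rule is attractive, and put $\gamma=(R-1)/4$. The state in (b) is exponentially stable if*

$$\gamma\,(\gamma+\sinh^2K)>4\sinh^2K,\tag{14}$$

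*and unstable if the reverse strict inequality holds. In particular it is stable whenever $R\ge17$.*

*Proof.* (a) Set $Y_{i\to j}=\sum_kf_\kappa(\delta_{k\to i})$. Stationarity says that $\delta_{i\to j}=-f_\kappa(Y_{i\to j})$. We have $f_\kappa\circ f_\kappa=f_{K'}$ with $\tanh K'=\tanh^2\kappa=(R-1)/(R+3)$. The two relations therefore give a bijection with the solutions of

$$Y_{i\to j}=\sum_kf_{-K'}(Y_{k\to i}).$$

If $R\le5$, then $|f_{K'}(Y)|<|Y|/2$ for $Y\ne0$, which forces $Y\equiv0$.

(b) Put $q=e^{2\Delta}$, so that $R=q+q^{-1}+3$. At $x=(\Delta,\Delta)$,

$$\frac{Z_+}{W(1)}=Rq+2+\frac1q=\frac{(q+1)^3}q,\qquad\frac{Z_-}{W(1)}=q+2+\frac Rq=\frac{(q+1)^3}{q^2}.$$

Hence $\delta'=-\Delta$. Since (13) is odd, incoming defects $-\Delta$ give $\delta'=\Delta$.

(c) At the same point,

$$\langle\sigma_k\rangle_{+,x}=\frac{Rq-q^{-1}}{Rq+2+q^{-1}}=\frac{q^2+2q-1}{(q+1)^2},\qquad\langle\sigma_k\rangle_{-,x}=\frac{q-Rq^{-1}}{q+2+Rq^{-1}}=\frac{q^2-2q-1}{(q+1)^2}.$$

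The mean of these two numbers is $\tanh\Delta$. By (10), at a site that receives $\pm\Delta$ and for either $s$,

$$\frac{\partial F^s}{\partial a_k^+}+\frac{\partial F^s}{\partial a_k^-}=\tanh(K\pm\Delta)\mp\tanh\Delta=\frac{\sinh K}{\cosh\Delta\,\cosh(K\pm\Delta)}=:D_\pm.$$

Attractiveness gives $DF\ge0$. Messages from leaves contribute zero rows to $DF$, and messages to leaves contribute zero columns. The square of the remaining block has all row sums equal to $4D_+D_-$. Using $\cosh^2\Delta=\gamma$, we obtain

$$\rho(DF)^2=4D_+D_-=\frac{4\sinh^2K}{\gamma(\gamma+\sinh^2K)}.$$

The criteria of Section III A finish the proof. $\blacksquare$

Two examples show that neither hypothesis of Theorem 1 can be removed.

*Unequal strengths.* Take Glauber rates, one leaf per site and $L=3J$. Then

$$R=\frac{1+\operatorname{sech}6K}{\operatorname{sech}2K+\operatorname{sech}4K},$$

which is about $17.8$ at $K=1.8$. Already on $K_{3,3}$, with twelve spins in all, there is a stable spurious state.

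*Another rule.* Take no leaves and $w=\cosh H$. This is the reversible and attractive rule $r=(1+e^{-\beta\Delta E})/2$, where $\Delta E$ is the energy cost of the flip. Now $\gamma=\sinh^2K$. The uniform ferromagnet on any bipartite cubic graph has a spurious state for $\sinh^2K>1$, and this state is stable for $\sinh^2K>2$. The set of stationary states therefore depends on the choice of reversible rates.

### B. Convergence to a spurious state for any two strengths

We now show that any mismatch between two strengths is enough, and that the spurious state can attract most of the phase space.

**Theorem 4.** *Fix $0<J<L$, and use Glauber or Metropolis rates in zero field. There exist $\varepsilon\in(0,J]$ and a family $\mathcal G$ of finite graphs, with uniformly bounded degrees, members of arbitrarily large girth, and bonds of strength $J$ or $L$, with the following property.*

*For each $\eta\in(0,\frac12)$ there is $\beta_0=\beta_0(J,L,\eta)$ such that, for $\beta\ge\beta_0$, for every graph in $\mathcal G$ and every choice of the signs of the couplings, all solutions of the CME with $\eta\le p^s_{i\to j}(0)\le1-\eta$ converge to the same stationary state. This state is exponentially stable and symmetric, and all magnetizations tend to zero. It is spurious: on a fixed positive fraction of the bonds, suitably oriented,*

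$$\operatorname{sgn}(J_{ij})\,U_{i\to j}=J-\varepsilon+O(1/\beta),\qquad\operatorname{sgn}(J_{ij})\,U_{j\to i}=J+\varepsilon+O(1/\beta).\tag{15}$$

The idea is to slow down some sites by giving them many leaves. Their messages keep $U\approx0$ while all the others relax. By the time the slow messages begin to move, the neighbors of each slow site appear to follow it so closely that its flip rates have lost their dependence on the initial magnetization.

**The graphs.** Suppose that $L\ne2J$; the case $L=2J$ is in Appendix A. Take any bipartite cubic graph with bonds of strength $J$, and call its two classes *fast* and *slow*. Attach leaves by bonds of strength $L$ as follows.

| Range | Leaves per fast site | Leaves per slow site | $\varepsilon$ |
|---|---|---|---|
| $J<L<2J$ | $2$ | $24$ | $\min(L-J,\;2J-L)$ |
| $L>2J$ | $1$ | $25$ | $\min(L-2J,\;J)$ |

Such graphs exist with arbitrarily large girth. Until the last step of the proof we take all couplings positive.

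Below, $X\asymp Y$ means that $X/Y$ is bounded above and below by positive constants. All constants, including $c>0$ and those in $O(\cdot)$, are independent of $\beta$, of time and of the graph.

By (2) and (12), $W(S)\asymp e^{-\beta D(S)}$, where $D(S)$ is the distance from $JS$ to the set $\{-\ell L,(2-\ell)L,\dots,\ell L\}$. For both classes of sites,

$$\big(D(1),D(3)\big)=\begin{cases}(J,\ |3J-2L|),&J<L<2J,\\(L-J,\ |3J-L|),&L>2J.\end{cases}$$

In each case $D(1)-D(3)=2\varepsilon$. Thus, at fast and slow sites alike,

$$R\asymp e^{2\beta\varepsilon},\qquad\kappa=\beta\varepsilon+O(1).\tag{16}$$

**Relaxation away from the slow sites.** At a site that is not slow, $|H_i|\le5\beta L$, so $\frac12e^{-10\beta L}\le A,B\le1$. Put $t_0=e^{11\beta L}$ and $t_1=10\,t_0$. Over a time $t_0$, formula (5) has $\theta\le\exp(-e^{\beta L})$, while $\bar p$ and $1-\bar p$ are at least $\frac14e^{-10\beta L}$. This gives the following property.

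> **(R)** If $i$ is not slow and $F^s_{i\to j}$ stays in an interval during $[t-t_0,t]$, then $a^s_{i\to j}(t)$ lies within $O(e^{-c\beta})$ of that interval.

In particular, the messages sent by leaves have $a^\pm=O(e^{-c\beta})$ for $t\ge t_0$.

We ignore the messages sent to leaves for now. Among the rest, those sent by slow sites are called *slow messages*. Give each directed edge $e$ a nominal value $d_e$, equal to $0$, $-\varepsilon$ or $+\varepsilon$ according as it starts at a leaf, a slow site or a fast site. Let $Q_C$ be the box defined by $|a_e^s-s\beta d_e|\le C$ for all $e$ and $s$.

A slow message is called *$C$-admissible* if

$$|a^++a^-|\le C,\qquad-\beta J-C\le a^+\le-\beta\varepsilon+C.\tag{17}$$

**Lemma.** *There are numbers $\lambda_0(\beta),\lambda_1(\beta)>0$ with $\lambda_0/\lambda_1\asymp e^{-2\beta(J-\varepsilon)}$ such that, for each $C$ and all sufficiently large $\beta$, the following hold.*

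*(i) Suppose that $t\ge t_1$ and that all slow messages are $C$-admissible during $[0,t]$. Then at time $t$ every other message satisfies $a_e^s=s\beta d_e+O(1)$, and the rates of every slow message satisfy*

$$A^+,\,B^-=\lambda_1\big(1+O(e^{-c\beta})\big),\qquad B^+,\,A^-=\lambda_0\big(1+O(e^{-c\beta})\big).\tag{18}$$

*These $O$-constants may depend on $C$.*

*(ii) The entrywise supremum $M$ of $|DF|$ over $Q_C$ has $\rho(M)<1$.*

*Proof for $L\ne2J$.* The function $f_\kappa(x)$ differs by at most $\frac12\ln2$ from the truncation of $x$ to $[-\kappa,\kappa]$.

Consider first a fast site. Its admissible incoming messages are within $O(1)$ of symmetric ones with defects at most $-\beta\varepsilon+C$. By (13), (16) and the bound on $DF$, its targets are $F^s=s\beta\varepsilon+O(1)$ after time $t_0$. Property (R) gives the first assertion of (i).

Consider next a slow site whose incoming messages are within $O(1)$ of their nominal values $s\beta d_e$. In $Z_s(a^+)/W(1)$, the configurations of the two fast neighbors have the following weights, up to bounded factors.

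| | $(+,+)$ | $(+,-)$ or $(-,+)$ | $(-,-)$ |
|---|---|---|---|
| $s=+1$ | $e^{4\beta\varepsilon}$ | $1$ | $e^{-2\beta\varepsilon}$ |
| $s=-1$ | $e^{2\beta\varepsilon}$ | $1$ | $1$ |

Thus, for a fast neighbor $k$, both $\langle\sigma_k\rangle_{s,a^+}$ and $\tanh(a_k^++\beta J)$ equal $1-O(e^{-2\beta\varepsilon})$. By (10) and the spin-flip symmetry,

$$\frac{\partial\ln B^s}{\partial a_k^+}=O(e^{-2\beta\varepsilon}),\qquad\frac{\partial\ln A^s}{\partial a_k^-}=O(e^{-2\beta\varepsilon}).\tag{19}$$

Let $\lambda_1=A^+=B^-$ and $\lambda_0=B^+=A^-$ be the rates when the incoming messages equal their nominal values exactly. The target defect is then $-\beta\varepsilon+O(1)$ by (13), so $\lambda_0/\lambda_1\asymp e^{-2\beta(J-\varepsilon)}$.

The actual incoming messages differ from the nominal ones by $O(1)$ on the fast neighbors and by $O(e^{-c\beta})$ on the leaves. Hence (19) and (10) give (18).

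For (ii), an entry of $M^3$ is a sum over non-backtracking paths of four directed edges. Only the first edge can touch a leaf, so each path contains a passage fast–slow–fast. That passage contributes a factor $O(e^{-2\beta\varepsilon})$ by (19), and the other factors are at most $1$. The degrees are bounded, so $\|M^3\|_\infty<1$ for large $\beta$. $\blacksquare$

*Proof of Theorem 4.* The argument applies equally to the graphs of Appendix A.

*Step 1: the slow messages remain away from $0$ and $1$ until time $t_1$.* For a message sent by a leaf, $A+B\ge1$ by (2). By (5), the conditional probability that a leaf opposes its neighbor is at most $\xi(t)=e^{-t}+e^{-2\beta L}$.

A slow site has $\ell\in\{24,25\}$ leaves and at most three other neighbors. If fewer than $\ell/4$ leaves oppose $\sigma_i$, then $\sigma_iH_i\ge\beta(\ell L/2-3J)\ge6\beta L$, and so $r_i\le e^{-12\beta L}$. The opposite event has probability at most $2^\ell\xi^6$, and always $r_i\le1$. Therefore the rates of a slow message satisfy

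$$A,\,B=O\big(e^{-6t}+e^{-12\beta L}\big).$$

Their integrals over $[0,t_1]$ are bounded. Since $\dot p\ge-Bp$ and $\frac d{dt}(1-p)\ge-A(1-p)$, the slow probabilities stay in $[\eta',1-\eta']$ up to time $t_1$, with $\eta'>0$ independent of $\beta$. On this interval $a^s=-s\beta J+O(1)$, so the slow messages are $C_0$-admissible for some constant $C_0$.

*Step 2: they remain admissible forever.* Suppose that they are $C$-admissible on $[0,t]$, with $t\ge t_1$. For one slow message put

$$v_s=p(\sigma_i=-s\mid\sigma_j=s),\qquad v_\infty=e^{-2\beta(J-\varepsilon)},\qquad x=(\lambda_0+\lambda_1)(t-t_1).$$

By (5) and (18),

$$v_s(t)=\theta_s\,v_s(t_1)+(1-\theta_s)\,\bar v_s,\qquad\theta_s=e^{-x(1+O(e^{-c\beta}))},$$

where $\bar v_s\asymp v_\infty$ and $1-\bar v_s\asymp1$. Together with Step 1, this gives $v_s\asymp\theta_s+v_\infty$ and $1-v_s\asymp1$.

If $x\le4\beta J$, then $\theta_s\asymp e^{-x}$. If $x>4\beta J$, then both $\theta_s$ and $e^{-x}$ are at most $v_\infty$. In either case

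$$v_s(t)\asymp e^{-x}+v_\infty,\qquad1-v_s(t)\asymp1.\tag{20}$$

The constant $C$ has entered only through the terms $O(e^{-c\beta})$. Once $\beta$ is large in terms of $C$, the constants in (20) therefore do not depend on $C$.

Now

$$a^s=s\Big[\frac12\ln\frac{1-v_s}{v_s}-\beta J\Big],$$

so (20) implies $C_1$-admissibility with $C_1$ independent of $C$. Choose $C=\max(C_0,C_1)+1$, and then take $\beta$ large. By continuity, the bounds (17) with this $C$ are never reached. Thus (20) and part (i) of the Lemma hold for all $t\ge t_1$.

*Step 3: convergence.* For large $t$, (20) gives $a^s=-s\beta\varepsilon+O(1)$ for the slow messages. The solution therefore eventually stays in a box $Q_{C_2}$, where $C_2$ depends only on $J$, $L$ and $\eta$. Let $M$ be the matrix of part (ii) for this box, increasing $\beta_0$ if necessary.

Define $\omega=\limsup_{t\to\infty}a(t)-\liminf_{t\to\infty}a(t)$, coordinate by coordinate. By (5), the limit points of each coordinate lie between the lower and upper limits of its target. Also $|F(a)-F(a')|\le M|a-a'|$ on the box. Hence $\omega\le M\omega$, and $\rho(M)<1$ gives $\omega=0$. The solution converges to a fixed point of $F$.

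The same inequality shows that this fixed point is the only one in the box. The box is invariant under the spin flip, so the fixed point is symmetric. Membership in the box gives (15) for each bond of strength $J$ at a slow site $i$.

The messages sent to leaves and the marginals $P(\sigma_i)$ converge because their targets do. By symmetry, $P(\sigma_i)\to\frac12$. The messages sent to leaves add only zero columns to $DF$. Thus $\rho(|DF|)<1$ for the full system, and the state is exponentially stable.

*Step 4: arbitrary signs.* Form the double cover with sites $(i,\tau)$, $\tau=\pm1$, in which $(i,\tau)$ is joined to $(j,\tau\operatorname{sgn}J_{ij})$ with coupling $|J_{ij}|$. It is a ferromagnet on a graph of $\mathcal G$.

Since $w$ is even, the substitution $\sigma_{(i,\tau)}=\tau\sigma_i$ lifts each solution of the CME to a solution on the cover. The lift preserves the condition $\eta\le p\le1-\eta$ and multiplies $U_{i\to j}$ by $\operatorname{sgn}J_{ij}$. All the conclusions therefore descend from the cover. $\blacksquare$

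Theorems 1 and 4 together give the classification.

**Corollary 1.** *Let $\mathcal J$ be a set of nonzero real numbers, and use Glauber or Metropolis rates. The stationary states of the CME coincide with the BP fixed points, for all finite graphs with couplings in $\mathcal J$, all fields and all temperatures, if and only if all elements of $\mathcal J$ have the same absolute value.*

Spurious states do not require BP to have several solutions. Watanabe and Fukumizu [13, Corollary 4] proved that BP has exactly one fixed point on a connected graph with two independent cycles, provided the couplings cannot be made ferromagnetic by flipping spins. The smallest graphs of Appendix A have two independent cycles. Making one bond on a cycle negative and applying Theorem 4 gives the following.

**Corollary 2.** *There is a zero-field Ising model with exactly one BP fixed point at every temperature whose CME, with Glauber or Metropolis rates and started from $p\equiv\frac12$, converges at every sufficiently low temperature to a stable state different from that fixed point.*

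## V. CONCLUSIONS

For Glauber and Metropolis rates, the equivalence between the stationary CME and the cavity equations needs no assumption of detailed balance when all couplings have the same strength. This covers the uniform ferromagnet, the random field model and the $\pm J$ spin glass on every finite graph. Theorem 1 identifies their stationary states but does not assert that every trajectory converges.

With any two different strengths the equivalence fails on suitable graphs, at low temperature and at arbitrarily large girth. For these ferromagnets the fully magnetized initial condition leads to a BP fixed point, by Theorem 2. Any fixed uniform initial magnetization in $(-1,1)$ leads instead to a spurious state once the temperature is low enough. Simulations that start from the fully magnetized state cannot detect this failure. Comparing $U_{i\to j}$ with $J_{ij}$ at the limit always does.

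Our examples are constructed graphs. We have not shown that spurious attractors occur on Erdős–Rényi graphs with independent random couplings, and our results do not cover the modified closures of [6, 7].

## APPENDIX A

At $L=2J$ the construction of Section IV B gives $\varepsilon=0$. Here we define a different family and prove the Lemma for it, with $\varepsilon=J$. We use units in which $J=1$ and $L=2$, and call the two kinds of bond weak and strong.

**The graphs.** The building block is the following tree.

- A central site $X$ is joined by weak bonds to two sites $Y$.
- Each $Y$ is joined by a strong bond to its own site $V$.
- Each $V$ is joined by weak bonds to two sites $P$ of its own.
- The site $X$ and the four sites $P$ each carry one leaf on a strong bond.

Take finitely many copies of this tree and split their sites $P$ into pairs in any way. Join the two members of each pair by weak bonds to a new slow site $S$, which carries $25$ leaves on strong bonds.

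Pairing along the edges of a $4$-regular graph gives arbitrarily large girth. A single copy gives a connected graph with two independent cycles. The family is closed under double covers. The bound $|H_i|\le5\beta L$ used for (R) holds at all sites that are not slow.

**Nominal values.** We set $d_e=0$ on edges starting at leaves, and otherwise use the following values.

| $S\to P$ | $P\to V$ | $V\to Y$ | $Y\to X$ | $X\to Y$ | $Y\to V$ | $V\to P$ | $P\to S$ |
|---|---|---|---|---|---|---|---|
| $-1$ | $1$ | $2$ | $1$ | $-1$ | $-1$ | $-1$ | $1$ |

Suppose that the messages entering $i$ from $\partial i\setminus j$ equal $s\beta d_k$. By (2), (6) and (9), the target defect of $i\to j$ is $\frac\beta2(z_--z_+)+O(1)$, where

$$z_s=\max_\sigma\Big[\sum_kd_k\sigma_k-\Big|J_{ij}s+\sum_kJ_{ik}\sigma_k\Big|\Big].\tag{A1}$$

An odd number of leaves contributes an odd multiple of $2$ inside the absolute value. Direct evaluation then gives the following table.

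| Message | Incoming $d_k$, apart from leaves | $z_-$ | $z_+$ | $(z_--z_+)/2$ |
|---|---|---|---|---|
| sent by $S$, $P$ or $X$ | $d=\pm1$ (weak) | $-d$ | $d$ | $-d$ |
| $V\to Y$ | $1,\,1$ (both weak) | $2$ | $-2$ | $2$ |
| $Y\to X$ | $2$ (strong) | $1$ | $-1$ | $1$ |
| $Y\to V$ | $-1$ (weak) | $-2$ | $0$ | $-1$ |
| $V\to P$ | $-1$ (strong), $1$ (weak) | $0$ | $2$ | $-1$ |

The last column reproduces the nominal values. By the bound on $DF$, incoming messages within $O(1)$ of their nominal values therefore produce a target within $O(1)$ of its nominal value.

**Two small derivatives.** For the message $Y\to X$, restricting (A1) to $\sigma_V=-1$ gives $(z_-,z_+)=(-5,-3)$. For the message $V\to P$, restricting the spin of the other site $P$ to $-1$ gives $(-2,-2)$. All four values are at least $2$ below the unrestricted maxima.

In both cases the spin in question therefore has $\langle\sigma_k\rangle_{s,a^+}=1-O(e^{-2\beta})$ on any fixed box $Q_C$. Its nominal value $d_k$ is positive, so $\tanh(a_k^++K_k)=1-O(e^{-2\beta})$ as well. By (10) and the spin-flip symmetry, the entries of $DF$ for the passages

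$$V\to Y\to X\qquad\text{and}\qquad P\to V\to P\tag{A2}$$

are $O(e^{-2\beta})$ on $Q_C$.

**Proof of part (ii) of the Lemma.** Between consecutive visits to slow sites, a non-backtracking path follows either $SPVPS$ or $SPVYXYVPS$. Each of these contains a passage (A2). Hence $\|M^{20}\|_\infty=O(e^{-2\beta})$, which is less than $1$ for large $\beta$.

**Proof of part (i) of the Lemma.** Since $\varepsilon=J$, admissible slow messages are within $O(1)$ of their nominal values. Apply (R) first to the leaves and then to

$$P\to V,\quad V\to Y,\quad Y\to X,\quad X\to Y,\quad Y\to V,\quad V\to P,\quad P\to S,$$

in this order, allowing a time $t_0$ for each. After time $8t_0$, all these messages are within $O(1)$ of their nominal values.

Define reference messages by fixing the slow messages and the leaf messages exactly at their nominal values and applying $F$ in the same order. The reference messages are symmetric, depend only on $\beta$ and on the type of edge, and are within $O(1)$ of the nominal values.

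We compare the actual messages with the reference ones along the same schedule.

1. By the first passage in (A2) and by (R), the message $Y\to X$ is within $O(e^{-c\beta})$ of its reference value.
2. By the bound on $DF$, the same follows for $X\to Y$ and then for $Y\to V$.
3. It follows for $V\to P$, whose other input acts through the second passage in (A2).
4. By the bound on $DF$, it follows for $P\to S$.

Finally, let $\lambda_1=A^+=B^-$ and $\lambda_0=B^+=A^-$ be the rates of a slow message computed from the reference inputs. The first row of the second table shows that its target defect is $-\beta+O(1)$, so $\lambda_0/\lambda_1\asymp1$, as required when $\varepsilon=J$. All actual inputs of a slow site are within $O(e^{-c\beta})$ of the reference ones, and (10) gives (18). $\blacksquare$
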